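# CONNECTEDNESS HAS UNBOUNDED ORDER: A PROOF BY DOUBLING

Claude

*Autonomous unpublished manuscript*

**Introduction.** The subject of this note is the theorem of Minsky and Papert [1] that no weighted vote of tests, each examining a bounded number of points, can decide whether a plane figure is connected. The idea of our proof is visible in four small pictures, where `#` is a black square and `.` a white one:

```
###.#    #.###        ###.#    #.###
#.#.#    #.#.#        #.#.#    #.#.#
#.###    ###.#        ###.#    #.###
  connected            disconnected
```

The first pair can be turned into the second by changing only the top rows, or only the bottom rows. A test that ignores either row therefore casts the same total vote on both pairs, so some test must see both rows. We shall *substitute these pictures into themselves*. Each substitution roughly doubles the side of the picture, and doubles the number of rows that a single test must see.

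The *order* of connectedness is the least $k$ for which tests of at most $k$ points suffice. In §§I–II we prove:

*On a square retina $R$ of side $N\ge 3$, connectedness has order at least $N/4=\frac14|R|^{1/2}$.*

This contains the main theorem of [1], its bound of order $|R|^{1/3}$, and the bound of order $|R|^{1/2}$ announced there in a note added in proof. Section III is not needed for this result. It shows that substitution, with a more elaborate pattern, raises the bound on square retinas to a constant times $|R|/(\log|R|)^{10}$.

**Relation to Earlier Work.**

(a) *The original proofs.* The main argument of [1] passes through a normal form, the group-invariance theorem, and a count of sign changes of a polynomial. A second argument, based on a construction of Huffman, reduces parity to connectedness but gives only a logarithmic bound. The linear bound in [1] concerns a torus, which we do not treat.

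(b) *The square-root bound.* The simplest earlier proof of this bound known to me is in Minsky and Papert's book [2, Chapter 5]. It reduces parity to connectedness by a cascade of "4-switches," each shifting four wires cyclically. Its algebraic part can be shortened by the cancellation argument for parity found in Aspnes, Beigel, Furst and Rudich [3]. The geometric part remains: one must route the wires without crossings, follow their shifts modulo 4, and tie off their ends. *The proof below replaces this by the inspection of a graph with three vertices.* For comparison, a cascade is written out in §III.

(c) *Borrowed ideas.* The proposition of §I is the cancellation argument just mentioned. The four-picture argument is used in [1, §IX] for the easier case of tests of small diameter. Read as an electrical network, our recursion is the classical quadratic-size series-parallel network for parity (Yablonskii [4]). Formulas have also been drawn in grids to study paths between two terminals (Barrington, Lu, Miltersen and Skyum [5]). What is offered here is the observation that the four pictures can be iterated without ever leaving a stray piece, so that the easy argument proves the full theorem.

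**I. Switches and cancellation.** We use the following conventions.

(i) The *retina* $R$ is a finite set of squares, called *points*, of the infinite chessboard. A *figure* is a subset $X$ of $R$, and its points are *black*. Paths move between black points that share an edge.

(ii) A *representation* of connectedness consists of a finite set $\Phi$ of functions $\phi$ from figures to $\{0,1\}$, real weights $\alpha_\phi$, and a real $\theta$, such that

$$X\text{ is connected}\iff f(X)=\sum_{\phi\in\Phi}\alpha_\phi\,\phi(X)>\theta .$$

The *support* of $\phi$ is the set of points on which it depends. The *order* is the least $k$ for which some representation has all supports of size at most $k$.

(iii) Consider a rectangle with at least three columns, and a figure in it that contains both side columns. The figure is *joined* if it is connected. It is *split* if it has exactly two components, one containing each side column.

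(iv) Let $\mathscr F$ be a family of figures, each joined or split. A *switch* for $\mathscr F$ is a set of points such that reversing their colors turns every joined member of $\mathscr F$ into a split member, and every split member into a joined member. A switch for a nonempty family necessarily avoids the side columns.

**Proposition.** *Suppose a rectangle in $R$ carries a nonempty family of joined and split figures with $n\geq1$ disjoint switches. Then in every representation of connectedness some support meets all $n$ switches. In particular the order is at least $n$.*

**Proof.** Each switch gives a bijection between the joined members and the split members. If the support of $\phi$ misses some switch, that bijection preserves $\phi$, so $\phi$ has the same average on the two classes. If this held for every $\phi$, it would hold for $f$. But $f>\theta$ on the joined members and $f\le\theta$ on the split ones. Q.E.D.

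**II. Connectedness: doubling the number of switches.**

**Lemma 1.** *For $n=1,2,4,8,\dots$, the rectangle with $2n-1$ rows and $2n+1$ columns carries a nonempty family $\mathscr F_n$ of joined and split figures with a switch in each of its $n$ odd-numbered rows.*

**Proof.** Let $\mathscr F_1$ consist of `###` and `#.#`. The middle point is a switch.

Given $\mathscr F_n$, regard the rectangle with $4n-1$ rows and $4n+1$ columns as a window. Its first, middle and last columns are black *posts*, and the rest of its middle row is white. Above and below that row lie two *storeys*. Each storey consists of two *panes*, with $2n-1$ rows and $2n+1$ columns, which share the middle post.

```
#-------#-------#
# pane  # pane  #     upper storey
#-------#-------#
#.......#.......#     middle row
#-------#-------#
# pane  # pane  #     lower storey
#-------#-------#
```

Let $\mathscr F_{2n}$ consist of all figures obtained by filling the panes with members of $\mathscr F_n$ so that

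*each storey has one joined pane and one split pane.*

Such fillings exist because $\mathscr F_n$ has members of both kinds.

Every black point is connected to a post, and a path can enter or leave a pane only at a post. So we need only ask which of the three posts are linked. Each storey links the middle post to exactly one outer post, the one on the side of its joined pane. *If the storeys choose different sides the window is joined; if they choose the same side it is split.*

An odd row of the window is an odd row of the two panes of one storey. Operate its switch in both panes at once. The joined pane becomes split and the split pane becomes joined. The figure thus stays in $\mathscr F_{2n}$, and exactly one storey changes sides. Hence the union of these two switches is a switch for $\mathscr F_{2n}$. Q.E.D.

**Theorem.** *If $R$ contains a rectangle with $2n-1$ rows and $2n+1$ columns, where $n$ is a power of $2$, then connectedness on $R$ has order at least $n$. On an $N\times N$ retina with $N\ge3$, the order is at least $N/4$.*

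**Proof.** The first statement is Lemma 1 together with the proposition. For the second, take the largest power of two with $2n+1\le N$; then $4n\ge N$. Q.E.D.

**Example.** The family $\mathscr F_2$ consists of the four pictures of the Introduction. Here are two members of $\mathscr F_4$, which differ by the switch in row 5.

```
###.#.###        ###.#.###
#.#.#.#.#        #.#.#.#.#
#.###.###        #.###.###
#...#...#        #...#...#
#.#####.#        ###.#.###
#.#.#.#.#        #.#.#.#.#
#.###.###        #.###.###
 joined            split
```

**Remark 1.** Some support meets every odd row of the rectangle, so it has large diameter as well as many points. The diameter-limited theorem of [1, §IX] thus follows as well. The proof also applies to the infinite board with infinitely many tests, provided the sum $f$ converges absolutely on each finite figure, since we average over only finitely many figures.

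**Remark 2.** The storeys need not have equal heights. Whenever $1\le n\le2^p$, one obtains $n$ disjoint switches in $2n-1$ rows and $2^{p+1}+1$ columns. For $n=1$, take the full row and the row lacking its second point. For $n\geq2$, use panes of width $2^p+1$, with $\lceil n/2\rceil$ switches in the upper storey and $\lfloor n/2\rfloor$ in the lower. So for every $m\ge1$, order at least $m$ is forced by a $(2m-1)\times4m$ array, where [1] uses $(2m+1)\times4m^2$.

**III. A supplement: the order is nearly linear.** The order never exceeds $|R|$. We come within a power of $\log|R|$ of this by substituting panes into a version of the cascade of [2]. I have not found the resulting bound in the literature. The nearest result I know, due to Ambainis et al. [6], is a lower bound $\Omega(N^{2-\epsilon})$ on quantum queries for two-terminal connectivity in the grid, which does not by itself bound the order.

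Call $(h,w,k)$ *attainable* if the rectangle with $h$ rows and $w$ columns carries a nonempty family of joined and split figures with $k\ge1$ disjoint switches.

**Lemma 2.** *If $(h,w,k)$ is attainable and $L\ge2$ is even, then $(Lw+1,\;8h+2L+11,\;Lk)$ is attainable.*

**Proof.** Arrange $h\times w$ panes in eight storeys, numbered from the top, and $L$ bays. Consecutive storeys are separated by one row, and consecutive bays share a column. This array has $8h+7$ rows and $L(w-1)+1$ columns. Call the side columns of the bays *lines* $0,\dots,L$, from left to right.

Fill the panes from the given family, in all ways such that joined and split panes alternate down each bay. All other points are white, except the following.

(a) *Posts.* On line $t$, for each $s\in\{1,\dots,8\}$ of parity opposite to $t$, link storeys $s$ and $s+1$ (modulo 8), forming *post $s$* of that line. For $s<8$ this takes one point of a separating row. For $s=8$, so that $t$ is odd, use a wire. It rises from the top of line $t$ to distance $t+1$ from the array, runs round the left end along the rectangular frame at that distance, and rises to the bottom of line $t$. These wires are nested, with white gaps between them.

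(b) *Ties.* Link posts 1 and 3 on line $0$, posts 5 and 7 on line $0$, and posts 1 and 3 on line $L$. Each tie is one point of a separating row.

(c) *Rails.* Add black rows at distance $L+2$ above and below the array, spanning the full width including the wires. Prolong line $L$ to meet them. This attaches the upper rail to post 1 of line $L$, and the lower rail to post 7.

The result has $8h+2L+11$ rows and $Lw+1$ columns, and every black point is connected to a post.

A pane in storey $s$ lies between posts labelled $s-1$ and $s$, in one order or the other. Hence the four joined panes of a bay link each post $s$ on its left to post $s+\varepsilon$ on its right, modulo 8. Here $\varepsilon=\pm1$ is constant within the bay, and changes sign when the alternation is reversed. The bays together form four separate strands, which shift labels by the even number $\sigma=\sum\varepsilon$.

Through these strands, the ties on line $0$ pair the posts of line $L$ as

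$$\{1,3\},\{5,7\}\quad\text{if }\sigma\equiv0\pmod4,\qquad \{3,5\},\{7,1\}\quad\text{if }\sigma\equiv2\pmod 4 .$$

With the tie on line $L$, the first case gives two components, one containing each rail, and the second gives a connected figure. After a quarter turn the rails are the side columns, and the figure is split or joined accordingly.

Finally, choose a bay and one of the $k$ switches, and operate it in all eight panes of that bay. This reverses the alternation and changes $\sigma$ by $\pm2$. We obtain $Lk$ switches, which are disjoint because the original ones are disjoint and avoid the side columns. Q.E.D.

**Theorem.** *On an $N\times N$ retina with $N\ge3$, connectedness has order at least $10^{-8}N^2/(\log_2N)^{10}$.*

**Proof.** Let $K(N)$ be the largest $k$ such that $(h,w,k)$ is attainable for some $h,w\le N$. By the proposition, the order is at least $K(N)$. Since $(1,3,1)$ is attainable, $K(N)\ge1$.

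Let $s\ge3$, and let $L$ be even with $2\le L\le s$. Starting from $h,w\le s$, one application of Lemma 2 gives at most $Ls+1$ rows and $10s+11\le14s$ columns. A second gives at most $14Ls+1$ rows and $8Ls+2L+19$ columns. Both numbers are at most $15Ls$, so

$$K(15Ls)\ge L^2K(s).$$

For $N\ge10^4$ take $s=\lfloor\sqrt N\rfloor$ and $L=2\lfloor\sqrt N/30\rfloor$. Then $15Ls\le N$. Also $s\ge0.99\sqrt N$ and $L\ge0.04\sqrt N$, so $Ls\ge N/32$. Therefore

$$\frac{K(N)}{N^2}\ \ge\ \Big(\frac{Ls}{N}\Big)^2\,\frac{K(s)}{s^2}\ \ge\ 2^{-10}\,\frac{K(s)}{s^2}.$$

From any $N\ge3$, at most $\log_2\log_2N$ such steps lead to a side $s$ with $3\le s<10^4$, where $K(s)/s^2\ge10^{-8}$. The total factor lost is at most $(\log_2N)^{10}$. Q.E.D.

**Question.** Can the logarithmic factor be removed?

**BIBLIOGRAPHY**

1. M. Minsky and S. Papert, *Linearly unrecognizable patterns*, Mathematical Aspects of Computer Science, Proc. Sympos. Appl. Math. **19**, Amer. Math. Soc., 1967.

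2. M. Minsky and S. Papert, *Perceptrons: An introduction to computational geometry*, M.I.T. Press, Cambridge, Mass., 1969; expanded edition, 1988.

3. J. Aspnes, R. Beigel, M. Furst and S. Rudich, *The expressive power of voting polynomials*, Combinatorica **14** (1994), 135–148.

4. S. V. Yablonskii, *Realization of the linear function in the class of Π-schemes* (Russian), Dokl. Akad. Nauk SSSR **94** (1954), 805–806.

5. D. A. Mix Barrington, C.-J. Lu, P. B. Miltersen and S. Skyum, *Searching constant width mazes captures the AC⁰ hierarchy*, Proc. STACS, 1998; ECCC Report TR97-044.

6. A. Ambainis, K. Balodis, J. Iraids, K. Khadiev, V. Kļevickis, K. Prūsis, Y. Shen, J. Smotrovs and J. Vihrovs, *Quantum lower and upper bounds for 2D-grid and Dyck language*, arXiv:2007.03402, 2020.
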